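# Stochastic Adaptive BFGS Without the Wolfe Test Needs Batches Proportional to the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic adaptive BFGS method of Zhou, Gao and Goldfarb contains a Wolfe test, which its authors suggest dropping in practice. We determine the worst-case batch size at which this is safe for quadratic losses. For every batch size $m$, we construct strongly convex quadratic losses in two variables, with a common minimizer and condition number $\kappa=O(m)$, on which the method without the test escapes to infinity. This happens with high probability from every initial matrix and every sufficiently distant starting point in a translated cone. The method with the test never escapes. Conversely, for quadratic losses in $n$ variables, batches of size $O(\kappa\log 2n+\sigma^2/\epsilon)$ make most iterates $\epsilon$-optimal without the test. Here $\sigma^2$ measures the gradient noise at the solution. In every fixed dimension $n\ge2$, this batch size is optimal up to a constant factor.

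## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}F(x)=\mathbb E_\xi f(x,\xi),\tag{1}$$

where $\xi$ is accessible only through samples. Zhou, Gao and Goldfarb (2017) introduced methods for (1) that compute their own step sizes. Iteration $k$ averages $m$ fresh losses into a function $F_k$, with gradient $g_k$ and Hessian $G_k$ at $x_k$. It then moves to $x_{k+1}=x_k+t_kd_k$, where

$$d_k=-H_kg_k,\quad \delta_k=\sqrt{d_k^TG_kd_k},\quad \alpha_k=\frac{g_k^TH_kg_k}{\delta_k^2},\quad t_k=\frac{\alpha_k}{1+\alpha_k\delta_k}.\tag{2}$$

The choice $H_k=I$ gives stochastic adaptive gradient descent (SA-GD). Updating $H_k$ by the BFGS formula gives SA-BFGS.

The analyzed version of SA-BFGS tests the Wolfe condition and takes an SA-GD step when the test fails. Their Theorem 5.2 gives expected accuracy $\epsilon$ with $m=\widetilde O(\epsilon^{-2}\log^3\epsilon^{-1})$, assuming that the iterates stay in a compact set for all samples. The authors regard the test as a by-product of the proof, and their fixed-batch experiments omit it. They observe that ill-conditioned problems seem to need larger samples, and they ask how sample sizes should be chosen.

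We ask how small the batch can be once both the test and the compactness assumption are removed. We prove three results.

1. If $m\le\kappa/\kappa_0$, for an absolute constant $\kappa_0$, then SA-BFGS without the test can escape to infinity at linear speed. The losses are finitely many quadratics on $\mathbb R^2$, all minimized at the origin.
2. For quadratic losses, $m=O(\kappa\log 2n+\sigma^2/\epsilon)$ makes most iterates $\epsilon$-optimal. Neither term can be reduced, except possibly for the factor $\log 2n$.
3. On the example in item 1, escape becomes impossible if we restore the test, set $H_k=I$, or remove the damping factor $1/(1+\alpha_k\delta_k)$.

So for small batches the test is a real safeguard, and the damping is one cause of the instability.

With exact gradients, BFGS converges on convex problems with Wolfe line searches (Powell, 1976), and on suitable self-concordant problems with the step (2) (Gao & Goldfarb, 2016). Explicit rates are given by Jin and Mokhtari (2025) and Yu et al. (2025). The classical counterexamples are nonconvex (Dai, 2002; Mascarenhas, 2004).

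Stochastic analyses usually control the spectrum of $H_k$, by regularization (Mokhtari & Ribeiro, 2014) or by limited memory (Moritz et al., 2016). Meng et al. (2020) prove linear convergence with a fixed batch size under an interpolation condition, taking such spectral bounds as a hypothesis. Xie et al. (2020) treat bounded gradient errors with a modified update. On the negative side, Carlon et al. (2025) observe failure of BFGS under noise numerically, and Godichon-Baggioni and Tarrago (2023) show that an unregularized stochastic Newton method can fail to converge in mean square. Step sizes that depend on the current sample are known to bias the limit (Orvieto et al., 2022). In our example this dependence causes escape even though all samples agree on the solution. We know of no earlier divergence example or batch size threshold for SA-BFGS.

Our upper bound uses the potential function of Byrd and Nocedal (1989). The quantity $\kappa\log n$ is familiar from subsampled Newton methods (Roosta-Khorasani & Mahoney, 2019).

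Section 2 fixes notation. Sections 3 and 4 collect probabilistic and algebraic tools. Section 5 states the results, Section 6 builds the example, and Section 7 lists open questions. The two main theorems are proved in the supplementary material that follows the references.

## 2. Assumptions and Notation

Write $s_k=t_kd_k$, $y_k=\nabla F_k(x_k+s_k)-g_k$ and $B_k=H_k^{-1}$. The BFGS update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{3}$$

*SA-BFGS without the test* applies (2) and (3) at every iteration. *SA-BFGS with the test* does so only if

$$\nabla F_k(x_k+s_k)^Ts_k\ge\beta g_k^Ts_k,$$

where $\beta\in(0,1)$ is fixed. Otherwise it takes an SA-GD step and keeps $H_k$. If $g_k=0$, nothing is changed.

Norms are Euclidean or spectral, and $\hat v=v/\|v\|$. The batches before iteration $k$ generate $\mathcal F_k$. When discussing one iteration we drop $k$, mark updated quantities by $+$, and use subscripts for coordinates.

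**Assumptions:**

1. For all $x$ and $\xi$, $\ell I\preceq\nabla_x^2f(x,\xi)\preceq LI$, where $\ell>0$. We set $\kappa=L/\ell$.
2. Each loss is quadratic. Up to a constant,
$$f(x,\xi)=\tfrac12(x-x^*)^TA_\xi(x-x^*)+b_\xi^T(x-x^*),\qquad \mathbb Eb_\xi=0.$$

Under Assumption 2, let $G=\mathbb EA_\xi$ and $\sigma^2=\mathbb E\,b_\xi^TG^{-1}b_\xi$, and let $A$ denote the Hessian of a batch average. The case $\sigma=0$ means that $x^*$ minimizes every loss.

Quadratic losses satisfy the self-concordance and Lipschitz Hessian assumptions of Zhou et al. Their two choices of $y_k$ also coincide for such losses. We never assume that the iterates are bounded.

## 3. Stochastic Framework

The first lemma turns conditional estimates into bounds along a whole trajectory.

**Lemma 3.1.** *Let $|X_k|\le b$, where $X_k$ is $\mathcal F_{k+w}$-measurable for a fixed $w\ge1$. For all $a,\zeta>0$ there is $C=C(b,w,a,\zeta)$ such that, with probability at least $1-\zeta$,*

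$$\Big|\sum_{i<k}\big(X_i-\mathbb E[X_i\mid\mathcal F_i]\big)\Big|\le ak+C\quad\text{for all }k.$$

*Proof.* Within each residue class modulo $w$, the summands are martingale differences bounded by $2b$. By Azuma's inequality, the bound fails at a given $k$ with probability at most $2w\exp(-(a^2k+2aC)/(8b^2w^2))$. Sum over $k$ and take $C$ large. □

The second lemma controls a batch Hessian and its inverse without a factor $\log\kappa$.

**Lemma 3.2.** *Under Assumptions 1 and 2, let $\tilde A=G^{-1/2}AG^{-1/2}$ and $\nu=\max(\|\tilde A\|,\|\tilde A^{-1}\|)-1$. If $m\ge\kappa\log2n$, then $\mathbb E\nu^2\le C\kappa\log(2n)/m$ for an absolute constant $C$.*

*Proof.* We use the following case of the matrix Bernstein inequality (Tropp, 2012). If $\bar Y$ averages $m$ independent copies of $Y$, with $0\preceq Y\preceq RI$ and $\mathbb EY\preceq I$, then

$$\mathbb P(\|\bar Y-\mathbb EY\|\ge u)\le2n\exp\Big(-\frac{mu^2}{R(2+u)}\Big).$$

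With $R=\kappa$, this bounds the tail of $\|\tilde A-I\|$.

Next fix $t>0$ and let $M=G+t\ell I$. Apply the inequality to $Y=M^{-1/2}A_\xi M^{-1/2}$ with $R=\kappa/t$ and $u=1/2$. Outside an event of probability $2ne^{-mt/(10\kappa)}$, we get $A\succeq G-M/2$. Hence $G\preceq2A+t\ell I\preceq(2+t)A$.

For $u\le2$, the event $\nu>u$ implies $\|\tilde A-I\|\ge u/3$. For $u>2$, use the first bound for $\|\tilde A\|$, and the second with $t=u-1$ for $\|\tilde A^{-1}\|$. In both cases,

$$\mathbb P(\nu>u)\le4n\exp\big(-m\min(u,u^2)/(24\kappa)\big).$$

Integrating this tail bound, capped at 1, proves the lemma. □

## 4. Adaptive Steps and BFGS Updates

Let $\eta=\alpha\delta$. Then (2) gives

$$\eta=\frac{|g^T\hat s|}{\sqrt{\hat s^TG_k\hat s}},\qquad \sqrt{s^TG_ks}=\frac{\eta}{1+\eta}<1.\tag{4}$$

When $\eta$ is large, the step has nearly unit length in the metric of its own batch. Batches of low curvature therefore move the iterate furthest.

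Let $\psi(B)=\operatorname{tr}B-\log\det B-n\ge0$, and let $\phi$ be the angle between $s$ and $-g$.

**Lemma 4.1** (Byrd & Nocedal, 1989)**.** *The update (3) satisfies $\det B_+=\det B\cdot s^Ty/s^TBs$ and*

$$\psi(B_+)-\psi(B)\le\frac{\|y\|^2}{s^Ty}-\log\frac{s^Ty}{\|s\|^2}-1+\log\cos^2\phi.$$

Now suppose that Assumption 2 holds with $\sigma=0$ and $x^*=0$. Then $g=Ax$, and (3) becomes

$$B_+=\bar B+Y,\qquad \bar B=B-\frac{gg^T}{g^THg},\qquad Y=\frac{Ass^TA}{s^TAs}.\tag{5}$$

Here $0\preceq\bar B\preceq B$, $\bar Bs=0$ and $0\preceq Y\preceq A$.

**Lemma 4.2.** *In (5), let $n=2$, $T=\operatorname{tr}B$ and $D=T-\operatorname{tr}\bar B$. Let $\mu$ be the smallest eigenvalue of $B$, with unit eigenvector $h$. Then:*

*(a) $(\hat g^Th)^2/\mu\le1/D\le(\hat g^Th)^2/\mu+2/T$.*

*(b) $|\hat g^T\hat s|\ge|\hat g^Th|$.*

*(c) $(1-\operatorname{tr}A/T_+)\,(\hat g^Th)^2\,\hat x^TA\hat x\le\mu_+\le\operatorname{tr}A$.*

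*Proof.* For (a), expand $1/D=\hat g^TH\hat g$ in the eigenbasis of $B$.

For (b), the inequality $\|Hg\|^2\le g^THg/\mu$ gives $|g^T\hat s|\ge\sqrt{\mu g^THg}\ge|g^Th|$.

For (c), we have $\mu_+\le\hat s^TB_+\hat s=\hat s^TA\hat s\le\operatorname{tr}A$. Computing in an orthonormal basis that contains $\hat s$ gives $\det B_+=(\operatorname{tr}\bar B)\,\hat s^TA\hat s$. By Cauchy–Schwarz,

$$\hat s^TA\hat s\ge\frac{(g^T\hat s)^2}{x^TAx}\ge(\hat g^T\hat s)^2\,\hat x^TA\hat x.$$

Now use (b), together with $\mu_+\ge\det B_+/T_+$ and $\operatorname{tr}\bar B\ge T_+-\operatorname{tr}A$. □

## 5. Stochastic Adaptive Methods with a Fixed Batch Size

### 5.1. Methods That Cannot Escape

**Proposition 5.1.** *Under Assumption 1, the following hold for every batch size and every sequence of samples.*

*(a) If $\sup_\xi\|\nabla f(x^*,\xi)\|<\infty$, then SA-BFGS with the test satisfies $\liminf_k\|x_k\|<\infty$.*

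*(b) If all losses are quadratics minimized at $x^*$, then SA-GD converges linearly to $x^*$.*

*(c) For the losses in (b), BFGS with the undamped step $t_k=\alpha_k$ and no test satisfies $\min_{i<k}\|x_i-x^*\|^2=O(1/k)$.*

*Proof.* Take $x^*=0$.

(a) Suppose $\|x_k\|\to\infty$. Then $\|g_k\|\to\infty$ and $\hat g_k^Tx_k\to\infty$. By (4), $\|s_k\|\le\ell^{-1/2}$. A step that passes the test satisfies

$$(1-\beta)\|g\|\|s\|\cos\phi\le s^Ty\le L\|s\|^2,$$

so $\cos\phi\to0$ along such steps. Since $\psi\ge0$, Lemma 4.1 allows only finitely many of them. All later steps are SA-GD steps, and these reduce $\|x_k\|$ once $\hat g_k^Tx_k>\ell^{-1/2}$. This is a contradiction.

(b) We have $t\|g\|^2\le\|g\|^4/g^TAg\le x^TAx$, so $\|x_+\|^2\le(1-t\ell)\|x\|^2$. Moreover $\eta\le\sqrt L\|x_0\|$, which gives $t\ge1/(L(1+\sqrt L\|x_0\|))$.

(c) We may assume that no iterate is zero. The undamped step gives $s^TAx_+=0$. By (5),

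$$x_+^TB_+x_+=x^TBx-\frac{(x^TAx)^2}{g^THg}\le x^TBx-\alpha\,x^TAx,$$

where we used $(g^THg)^2=(d^TAx)^2\le\delta^2x^TAx$. Thus $\ell\sum_i\alpha_i\|x_i\|^2\le x_0^TB_0x_0$.

Since $\det B_+=\det B/\alpha$ and $B_k\preceq B_0+kLI$, we also have $\prod_{i<k}\alpha_i\ge(1+kL\|H_0\|)^{-n}$. The arithmetic–geometric mean inequality gives

$$\min_{i<k}\|x_i\|^2\le\frac{x_0^TB_0x_0}{\ell k}(1+kL\|H_0\|)^{n/k}.\qquad\square$$

### 5.2. SA-BFGS Without the Test

For $\theta\in(0,1)$, define the cone $\mathcal C=\{x\in\mathbb R^2\setminus\{0\}:x_1\ge\theta x_2,\ x_2\ge\theta x_1\}$.

**Theorem 5.2.** *There are absolute constants $\kappa_0,\theta,c>0$ with the following property. For every $m\ge1$ there is a finitely supported distribution of losses $f(x,\xi)=\frac12x^TA_\xi x$ on $\mathbb R^2$, satisfying Assumption 1 with $\kappa\le\kappa_0m$, on which SA-BFGS without the test diverges at batch size $m$.*

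*Precisely, for every $H_0\succ0$ and $\zeta>0$ there is $R$ such that every $x_0\in(R,R)+\mathcal C$ satisfies*

$$\mathbb P\big(x_k\in\mathcal C\text{ and }\|x_k\|\ge ck\text{ for all }k\big)\ge1-\zeta.$$

In particular, $\mathbb EF(x_k)$ grows quadratically. Averaging the iterates does not help, because they stay in a pointed cone. For $H_0=I$, the example extends to every $n>2$ by adding uncoupled coordinates that start at zero.

The proof is in Section A, and it has two parts. First, rare samples of large curvature make $H_k$ nearly rank one along a coordinate axis. Other samples erase this state long before its direction can drift. Each axis is therefore favored for a fixed fraction of the time, to any precision we choose.

Second, we add $J$ types of low-curvature samples for each axis. When $H_k$ favors that axis, all $J$ types push the iterate outward. For every $H_k$, their combined inward push is bounded independently of $J$. A large $J$ then makes the net drift point outward.

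The next theorem shows that the dependence on $\kappa$ is sharp.

**Theorem 5.3.** *Under Assumptions 1 and 2, let $\epsilon,\zeta\in(0,1]$ and*

$$m\ge C\zeta^{-2}\big(\kappa\log2n+\sigma^2/\epsilon\big),$$

*where $C$ is an absolute constant. For every $x_0$, $H_0\succ0$ and $k\ge1$, SA-BFGS without the test satisfies*

$$\frac1k\sum_{i<k}\mathbb P\big(F(x_i)-F(x^*)>\epsilon\big)\le\zeta+\frac{14\Gamma}{k},\tag{6}$$

*where*

$$\Gamma=\psi(G^{-1/2}B_0G^{-1/2})+\sqrt{8(F(x_0)-F(x^*))}+\tfrac12\log\epsilon^{-1}.$$

*If $\sigma=0$ and $m\ge C\kappa\log2n$, then $\limsup_k\frac1k\log(F(x_k)-F(x^*))\le-\frac1{14}$ almost surely.*

The proof is in Section B. The bound (6) concerns a randomly chosen iterate and quadratic losses. The theorem of Zhou et al. concerns the last iterate and a wider class of losses.

The term $\sigma^2/\epsilon$ is the usual statistical cost, and it is also necessary. Take $f(x,\xi)=\frac12(x-\xi)^2$ with $\xi\sim N(0,\sigma^2)$, and let $\epsilon\le1/32$. If $\bar\xi$ is the batch mean, the step is $(\bar\xi-x)/(1+|\bar\xi-x|)$. Two consecutive iterates can both be $\epsilon$-optimal only if $|\bar\xi|\le5\sqrt{2\epsilon}$, which has probability at most $6\sqrt{m\epsilon}/\sigma$. So if (6) holds for all $k$ with $\zeta=1/4$, then $m\ge\sigma^2/(144\epsilon)$.

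Consequently, for fixed $n\ge2$, $\zeta=1/4$ and $\epsilon\le1/32$, the batch size needed to guarantee (6) on all quadratic problems is

$$\Theta(\kappa+\sigma^2/\epsilon).$$

Finally, there is good reason to drop the test when the batch is large enough.

**Proposition 5.4.** *Fix $\beta\in(0,1)$ and let $b=\beta/(1-\beta)$. For large $\kappa$, there is a noiseless quadratic problem on $\mathbb R^2$, with $H_0=G^{-1}$ and initial gap at most $4b^2$, on which SA-BFGS with the test needs $\Omega(\sqrt\kappa)$ iterations to reach the gap $b^2/2$. Without the test, it needs $O(1)$ iterations. The constants depend only on $\beta$.*

*Proof.* Take $G=\operatorname{diag}(1,\kappa)$ and initial gradient $(2b,2b)$. Without the test, $H_k=G^{-1}$ for all $k$. The Newton decrement $\eta=\sqrt{g^TG^{-1}g}$ then obeys $\eta_+=\eta^2/(1+\eta)$, independently of $\kappa$.

The Newton direction fails the test whenever $\eta>b$, and hence whenever $g_1>b$. Put $r=g_2/g_1$. While $b<g_1\le2b$ and $\frac12\le|r|\le2$, the SA-GD step size is

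$$t=\frac{1+r^2}{1+\kappa r^2}\big(1+O(\kappa^{-1/2})\big).$$

This step multiplies $g_1$ by $1-O(1/\kappa)$ and gives $\log|r_+|=-\log|r|+O(\kappa^{-1/2})$. Both conditions therefore persist for $\Omega(\sqrt\kappa)$ iterations, during which the gap exceeds $b^2/2$. □

## 6. The Divergent Example

Fix the absolute constants

$$c_1=\frac1{16000},\quad c_2=\frac{c_1}{1000},\quad c_3=\frac{c_2}{11000},\quad\theta=\frac{c_3}{10},\quad J=\Big\lceil\frac{110}{c_3}\Big\rceil.$$

Three more parameters are chosen in this order: $q$ small, $K$ large, and $z$ small. None of them depends on $m$.

**Switches.** An *$a$-switch* is a Bernoulli variable $\chi$ with $\mathbb P(\chi=0)=a^{1/m}$. Its sum $N$ over a batch satisfies

$$\mathbb P(N=0)=a,\qquad\mathbb P(N=1)\ge a(1-a),\qquad\mathbb EN\le\log(1/a).\tag{7}$$

These bounds are what make the construction uniform in $m$.

**Probes.** For $1\le j\le J$, let $\tau_j=\theta4^{-j}$ and define the symmetric matrix $Z_j$ by

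$$s^TZ_js=(s_1/\tau_j-s_2)^2+s_2^2.$$

Let $Z_{J+j}$ be $Z_j$ with the coordinates exchanged. We call these $2J$ matrices *probes*. For $j\le J$,

$$s^TZ_js\le1\quad\Longrightarrow\quad|s_1|\le2\tau_j,\ \ |s_2|\le1.\tag{8}$$

In particular, every probe satisfies $Z_j\succeq I/2$.

Let $N$ be the batch sum of a $q$-switch, and put $\gamma=\mathbb E[N^{-1/2};N\ge1]$. The probes receive the scales

$$\lambda_1=1,\qquad\lambda_j=\gamma^2q^{-2(j-1)}\quad(2\le j\le2J).$$

**Large samples.** Let $p=c_2/\sqrt K$ and $V=\{(\sqrt K,\pm1),(\pm1,\sqrt K)\}$. We call the elements of $V$ *spikes*.

Let $u^\circ\sim N(0,I_2)$. Obtain $u$ by rounding its coordinates toward zero to multiples of $z$, and set $u=0$ if $\|u^\circ\|>1/z$.

**The distribution.** Draw $u$ and the following switches independently:

- a $\frac12$-switch $\chi_u$;
- an $e^{-p}$-switch $\chi_v$ for each $v\in V$;
- a $\frac1K$-switch $\chi_0$;
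- $q$-switches $\chi_2,\dots,\chi_{2J}$.

Let $\chi_*$ be the maximum of $\chi_u$, $\chi_0$ and the four $\chi_v$. Define

$$A_\xi=m\Big(\chi_uuu^T+\sum_{v\in V}\chi_vvv^T+\sqrt z\,\chi_*I\Big)+z\Big(Z_1+m\sum_{j=2}^{2J}\lambda_j\chi_jZ_j\Big).$$

The support is finite. Since $\gamma\le1$, we have $(z/2)I\preceq A_\xi\preceq CmI$ with $C$ independent of $m$. Hence $\kappa\le\kappa_0m$.

Write $N_u,N_v,N_*,N_j$ for the batch sums, and set $N_1=1$. The batch Hessian is

$$A=\sum_{i=1}^{N_u}u_iu_i^T+\sum_{v\in V}N_vvv^T+\sqrt z\,N_*I+z\sum_{j=1}^{2J}\lambda_jN_jZ_j.\tag{9}$$

A batch is *quiet* if $N_*=0$. Quiet batches contain only probes, and they have probability $e^{-4p}/(2K)$. Although rare, they take such long steps that they determine the drift of $x_k$.

## 7. Discussion

Theorem 5.2 does not contradict the theorems of Zhou et al., which use the test and assume bounded iterates. It shows that once the test is dropped, bounded iterates do not follow from strong convexity, self-concordance and a common minimizer. For quadratic losses in fixed dimension, ruling out escape takes a batch of order $\kappa$. Several questions remain.

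1. The constant $\kappa_0$ in our proof is enormous, so the example does not explain any particular experiment. What is the smallest condition number that permits escape at $m=1$?
2. Can the factor $\log2n$ be removed from Theorem 5.3?
3. Is the threshold still of order $\kappa$ for nonquadratic self-concordant losses? Our lower bound applies to that class, but our upper bound does not.
4. Is there a safeguard that prevents escape at every batch size and avoids the slowdown in Proposition 5.4?

---

# Supplementary Material

## A. Proof of Theorem 5.2

We use the notation of Lemma 4.2. Call $B$

- *low* if $T\le\sqrt K$;
- *draining* if $T>\sqrt K$ and $\mu\ge1/512$;
- *$i$-aligned* if $T\ge K/2$ and $B_{ii}\le3\sqrt K$.

Let $e_1,e_2$ be the coordinate vectors. The formula for a $2\times2$ inverse and the bound $B_{12}^2\le B_{11}B_{22}$ give, uniformly over $i$-aligned matrices,

$$H/H_{ii}\to e_ie_i^T\qquad(K\to\infty).\tag{10}$$

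Let $R_0=20/(\tau_J\sqrt z)$ and $\Omega=\{x\in\mathcal C:\|x\|\ge R_0\}$. We analyze a modified process. Whenever $x_k\notin\Omega$, it computes $s_k$ and $B_{k+1}$ using a fixed point of $\Omega$ in place of $x_k$, and still sets $x_{k+1}=x_k+s_k$. All one-step estimates may therefore assume $x\in\Omega$. At the end we show that, with high probability, the modification is never used.

For a bounded random sequence, write $\operatorname{avg}X_k\ge c$ if the following holds. For all $a,\zeta>0$ there is $C$, independent of $x_0$, such that

$$\mathbb P\Big(\sum_{i<k}X_i\ge(c-a)k-C\text{ for all }k\Big)\ge1-\zeta.$$

The constant $C$ may depend on $m$ and $H_0$. Such bounds can be added, and they are unaffected by shifting the index. Under the hypotheses of Lemma 3.1, we may pass between $X_k$ and $\mathbb E[X_k\mid\mathcal F_k]$.

### A.1. One Batch

Let $A^\flat=A-\sum_vN_vvv^T$ be the batch Hessian without its spikes.

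**Lemma A.1.** *For $K$ large and then $z$ small, the following hold for all $m$, all $x\in\mathcal C$, all $B\succ0$ and all unit vectors $h$.*

*(a) $\mathbb E\operatorname{tr}A^\flat\le2$.*

*(b) $\mathbb P(|\hat g^Th|\le t)\ge t/10$ for $K^{-1/2}\le t\le1$.*

*(c) If $|\hat x^Th|\ge\theta/2$ and $0\le t\le\theta/4$, then $\mathbb P(\text{no spike},\ |\hat g^Th|\le t)\le2t+1/K$.*

*(d) With probability at least $1/20$, we have $|\hat g^Th|\ge1/4$, $\hat x^TA\hat x\ge1/16$ and $\operatorname{tr}A\le5$.*

*(e) For each $i\in\{1,2\}$, with probability at least $p/5$ we have $T_+\ge K$ and $(B_+)_{ii}\le B_{ii}+2$.*

*Proof.* Let $W=\sum_{i\le N_u}u_i^\circ u_i^{\circ T}$. By (7) and (9), $\mathbb E\|A^\flat-W\|\to0$ as $z\to0$, uniformly in $m$. Since $\mathbb E\operatorname{tr}W\le2\log2$, this proves (a).

Condition on $N_u=N\ge1$. In an orthonormal basis beginning with $\hat x$, the vector $W\hat x$ has the law of $\|a\|(\|a\|,a')$, where $(a,a')$ is standard Gaussian in $\mathbb R^N\times\mathbb R$. Its signed angle $\vartheta$ from $x$ therefore has density proportional to $\cos^{N-1}\vartheta$ on $(-\pi/2,\pi/2)$. This density is uniform for $N=1$, and it is at most $N/2$ for every $N$. The angles whose unit vectors have inner product at most $t$ with $h$, in absolute value, form a set of length $2\arcsin t\in[2t,\pi t]$.

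On the event that $N_u\ge1$ and there is no spike, the difference between $\hat g$ and the direction of $Wx$ tends to zero in probability as $z\to0$. This is uniform in $m$ and $x$, because $\|W\hat x\|\ge(\hat x^Tu_1^\circ)^2$.

(b) The event that $N_u=1$ and there is no spike has probability at least $e^{-4p}/4\ge0.225$. So the probability in (b) is at least $0.225\cdot2t/\pi-o(1)\ge t/10$.

(c) Batches with $N_u\ge1$ contribute at most $\frac\pi2t\,\mathbb EN_u+o(1)\le2t+o(1)$. Quiet batches contribute at most $1/(2K)$. In the remaining batches without spikes, the term $\sqrt zN_*I$ dominates (9). There $\hat g-\hat x\to0$ in probability, so these batches contribute $o(1)$.

(d) Require $N_u=1$, no spike, $1\le\|u_1^\circ\|\le2$, and that the direction of $u_1^\circ$ have inner product at least $1/3$ in absolute value with both $h$ and $\hat x$. This event has probability at least $0.225\cdot0.47\cdot0.56>0.059$. On it, the three inequalities hold with slack in the limit $z\to0$.

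(e) By symmetry take $i=2$, and let $h$ be the eigenvector of Lemma 4.2. Choose the sign in $v=(\sqrt K,\pm1)$ so that $|v^Th|\ge1$. By (7), with probability at least $p/3$ the batch has $N_v=1$, no other spike, and $N_u=0$.

On this event, $A\to vv^T$ in probability as $z\to0$. For large $K$ we have $v^T\hat x\ge1$, so $\hat g\to\hat v$. Lemma 4.2(b) then gives $|v^T\hat s|\ge1-o(1)$, uniformly in $B$. Hence $Y\to vv^T$ in (5), again uniformly. The matrix $vv^T$ has trace $K+1$ and $(2,2)$ entry 1, which proves (e). □

### A.2. Each Axis Is Favored for a Fixed Fraction of the Time

**Lemma A.2.** $\operatorname{avg}\mathbf 1\{B_k\text{ is low}\}\ge1/40$.

*Proof.* Define the increasing concave function

$$\varphi(T)=\sqrt{T+\sqrt K}+T/\sqrt K.$$

Put $D'=\min(D,K)$ and $M=\sum_vN_v$. By (5), $T_+\le T-D'+\operatorname{tr}A^\flat+(K+1)M$. Adding $K+1$ to the argument raises $\varphi$ by at most $3\sqrt K$. Therefore

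$$\varphi(T_+)-\varphi(T)\le X:=\varphi'(T)(\operatorname{tr}A^\flat-D')+3\sqrt K\,M.$$

The variables $X_k$ are bounded, and their partial sums are at least $-\varphi(T_0)$. Thus $\operatorname{avg}X_k\ge0$.

Suppose that $B$ is draining, and let $T'=\min(T,K)$. Apply Lemma A.1(b) with $t=1/\sqrt{T'}$, and then Lemma 4.2(a). With probability at least $1/(10\sqrt{T'})$, we get $D'\ge T'/514$. Also $\varphi'(T)\ge1/(3\sqrt{T'})$. Hence $\varphi'(T)\,\mathbb ED'\ge c_1$.

In every state, $\varphi'(T)\le K^{-1/4}$ and $\mathbb EM\le4p$. So the positive terms of $X$ have mean at most $2K^{-1/4}+12c_2\le c_1/50$ for large $K$. We conclude that

$$\mathbb E[X_k\mid\mathcal F_k]\le c_1\big(\tfrac1{50}-\mathbf 1\{B_k\text{ is draining}\}\big).$$

By Lemma 3.1,

$$\operatorname{avg}\big(-\mathbf 1\{B_k\text{ is draining}\}\big)\ge-\tfrac1{50}.\tag{11}$$

On the event of Lemma A.1(d), either $B_+$ is low, or Lemma 4.2(c) gives $\mu_+\ge\frac12\cdot\frac1{16}\cdot\frac1{16}$ and $B_+$ is draining. Hence $\operatorname{avg}\mathbf 1\{B_k\text{ is low or draining}\}\ge1/20$. Adding (11) proves the lemma. □

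**Lemma A.3.** *For $i=1,2$, $\operatorname{avg}\mathbf 1\{B_k\text{ is }i\text{-aligned}\}\ge c_3$.*

*Proof.* Let $w=\lfloor\sqrt K/25\rfloor$, and suppose that $B_k$ is low. By Lemma A.1(e), with conditional probability at least $p/5$,

$$T_{k+1}\ge K,\qquad(B_{k+1})_{ii}\le2\sqrt K.$$

Condition on such an outcome. We claim that $B_{k+1},\dots,B_{k+w}$ are then all $i$-aligned with probability at least $1/2$.

Let $l$ range over $k+1,\dots,k+w-1$. Let $I_l$ indicate that $B_{k+1},\dots,B_l$ are $i$-aligned and that batches $k+1,\dots,l$ contain no spike. By (5) and induction, alignment persists unless one of three events occurs:

1. one of these batches contains a spike;
2. $\sum_l\operatorname{tr}A_l^\flat>\sqrt K$;
3. $\sum_lI_lD_l>K/2$.

The first two have probabilities at most $4pw$ and $2w/\sqrt K$. The third has probability at most $\sum_l\mathbb E[I_l\min(1,2D_l/K)]$.

Both coordinates of $\hat x$ are at least $\theta/\sqrt2$. So in an aligned state, (10) gives $|\hat x^Th|\ge\theta/2$ for large $K$. By Lemma 4.2(a), the event $2D_l/K>r$ implies $|\hat g^Th|\le\sqrt{2\mu_l/(Kr)}$. We integrate Lemma A.1(c) over $r\in(0,1)$, using the trivial bound 1 when this square root exceeds $\theta/4$. This gives

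$$\mathbb E[I_l\min(1,2D_l/K)\mid\mathcal F_l]\le4\sqrt{\frac{2\mu_l}K}+\frac1K+\frac{32\mu_l}{\theta^2K}.$$

For $l=k+1$ we have $\mu_l\le2\sqrt K$, so this bound is $o(1)$ as $K\to\infty$. For later $l$, the left side vanishes unless batch $l-1$ had no spike. In that case Lemma 4.2(c) gives $\mu_l\le\operatorname{tr}A^\flat_{l-1}$. By Lemma A.1(a) and Jensen's inequality, each later term has mean at most $8/\sqrt K+O(1/K)$.

The total failure probability is at most $(4c_2+2+8)/25+o(1)<1/2$. This proves the claim.

Let $E_k$ be the event that $B_k$ is low and the next $w$ matrices are $i$-aligned. We have shown that

$$\mathbb P(E_k\mid\mathcal F_k)\ge\frac p{10}\,\mathbf 1\{B_k\text{ is low}\}.$$

Lemmas 3.1 and A.2 give $\operatorname{avg}\mathbf 1_{E_k}\ge p/400$. A low matrix is not aligned, so the windows belonging to different occurrences of $E_k$ are disjoint. Finally, $wp/400\ge c_2/10400\ge c_3$ for large $K$. □

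### A.3. The Drift of the Iterates

Let $\varpi=q^{2J-1}\,\mathbb P(\text{quiet})$. This number does not depend on $m$ or $z$.

**Lemma A.4.** *Choose $q$ small, then $K$ large, then $z$ small. For all $m$, $x\in\Omega$, $B\succ0$ and $i\in\{1,2\}$,*

$$\frac J5\,\mathbf 1\{B\text{ is }i\text{-aligned}\}-8\le\frac{\sqrt z}{\varpi}\,\mathbb Es_i\le J+2.$$

*Proof.* We take $i=2$. The argument for $i=1$ exchanges the two families of probes.

*Probe gradients.* For $j\le J$,

$$Z_jx=\tau_j^{-2}\big(x_1-\tau_jx_2,\ -\tau_j(x_1-2\tau_jx_2)\big).$$

On $\mathcal C$ we have $\tau_jx_2\le x_1/4$. So $Z_jx$ is a positive multiple of $(1,-\tau)$ for some $\tau\in[2\tau_j/3,\tau_j]$. By compactness there is $\iota\in(0,1]$, depending only on $J$ and $\theta$, such that $0\preceq E\preceq\iota Z_j$ implies

$$(Z_j+E)x\text{ is a positive multiple of }(1,-\tau),\qquad\tau_j/2\le\tau\le2\tau_j.\tag{12}$$

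*Equal weights.* The *type* of a batch is the largest $j\le2J$ with $N_j\ge1$. By independence and the choice of $\lambda_j$,

$$\mathbb E\big[(\lambda_jN_j)^{-1/2};\ \text{quiet, type }j\big]=\varpi\qquad(1\le j\le2J).\tag{13}$$

Call a batch of type $j$ *clean* if $\sum_{l<j}\lambda_lN_lZ_l\preceq\iota\lambda_jZ_j$. This matrix inequality involves only the counts $N_l$ with $l<j$. It is therefore independent of everything in (13).

Hölder's inequality and (7) give $\gamma^2\ge(1-q)^3/\log(1/q)$. Hence $\lambda_l\mathbb EN_l/\lambda_j\to0$ as $q\to0$ for all $l<j$, uniformly in $m$. By Markov's inequality, we can choose $q$ so that the matrix inequality fails with probability at most $1/(2J)$. We also require $\lambda_j\ge1$ for all $j$.

For a quiet batch of type $j$, put $\tilde s=\sqrt{z\lambda_jN_j}\,s$. By (4), $\tilde s^TZ_j\tilde s\le1$. By (13), the contribution of this type to $(\sqrt z/\varpi)\mathbb Es_2$ is a weighted mean of $\tilde s_2$ with total weight 1.

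*Upper bound and small terms.* By (8), the types $j\le J$ contribute at most $J$ in total. Their unclean batches contribute at most $1/2$ in absolute value. The types $j>J$ contribute at most $\sum_j2\tau_j\le1$ in absolute value.

A batch that is not quiet has $A\succeq\sqrt zI$, so $\sqrt z\|s\|\le z^{1/4}$. If $z^{1/4}\le\varpi$, these batches contribute at most 1 in absolute value. This proves the upper bound. It remains to bound the clean quiet batches of types $j\le J$ from below.

*Arbitrary $H$.* For these batches, $A=z\lambda_jN_j(Z_j+E)$ with $E$ as in (12). Thus $s$ is a positive multiple of

$$(\tau H_{12}-H_{11},\ \tau H_{22}-H_{12}).$$

Put $r=H_{12}/H_{22}$, and suppose $s_2<0$. Then $r>\tau\ge\tau_j/2$. Positive definiteness gives $H_{11}\ge rH_{12}$, and hence

$$H_{11}-\tau H_{12}\ge r(H_{12}-\tau H_{22}).$$

So $|\tilde s_2|\le|\tilde s_1|/r\le2\tau_j/r$. The total negative contribution is zero if $r\le0$. Otherwise its size is at most

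$$\sum_{j:\,\tau_j<2r}\frac{2\tau_j}r\le\frac{16}3.$$

*Aligned $H$.* If $B$ is 2-aligned, then (10) and (12) show that $\hat s\to e_2$ uniformly as $K\to\infty$. We have $I/2\preceq Z_j+E\preceq2Z_j$ and $e_2^TZ_je_2=2$. So for large $K$,

$$\hat s^T(Z_j+E)\hat s\le5,\qquad|\hat s^T(Z_j+E)x|\ge\tau_j\|x\|/5.$$

Since $\|x\|\ge R_0$, (4) gives $\eta\ge1$. Hence $\tilde s^T(Z_j+E)\tilde s\ge1/4$ and $\|\tilde s\|\ge1/\sqrt{20}$. For large $K$, this gives $\tilde s_2\ge1/5$. These batches therefore contribute at least $\frac J5(1-\frac1{2J})$.

Combining either case with the small terms, whose total size is at most $5/2$, proves the lower bound. □

### A.4. Escape

Define the linear functions $P_1(x)=x_1-\theta x_2$ and $P_2(x)=x_2-\theta x_1$. The steps are bounded by (4). Lemmas 3.1, A.3 and A.4 give, for $i=1,2$,

$$\operatorname{avg}\frac{\sqrt z}{\varpi}P_i(s_k)\ge\frac{c_3J}5-8-\theta(J+2)\ge\frac{c_3J}{10}-10\ge1.$$

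Let $c=\varpi/(2\sqrt z)$. Given $H_0$ and $\zeta$, there is $C\ge0$, independent of $x_0$, such that with probability at least $1-\zeta$,

$$P_i(x_k)\ge P_i(x_0)+ck-C\qquad\text{for all }k\text{ and }i=1,2.$$

Choose $R=(C+R_0)/(1-\theta)$. Every $x_0\in(R,R)+\mathcal C$ satisfies $P_i(x_0)\ge C+R_0$. On the event above, $P_i(x_k)\ge R_0+ck$ for both $i$. This implies $x_k\in\mathcal C$ and $\|x_k\|\ge R_0+ck$.

The modified process thus never leaves $\Omega$ on this event, so it coincides with SA-BFGS without the test. □

## B. Proof of Theorem 5.3

The method without the test is invariant under affine changes of variables, provided $H_0$ is transformed accordingly. We may therefore take $x^*=0$ and $G=I$. In these coordinates $0\prec A_\xi\preceq\kappa I$, and Lemma 3.2 bounds $\nu=\max(\|A\|,\|A^{-1}\|)-1$.

Define

$$r=\|x\|,\quad\bar r=\max(r,\sqrt\epsilon),\quad\varrho=\frac{\|g-x\|}{\bar r},\quad\omega=\nu+\varrho,\quad\Phi=\bar r+\log\bar r.$$

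The gap at $x$ is $r^2/2$. Since $\mathbb EA_\xi^2\preceq\kappa I$, we have $\mathbb E\|g-x\|^2\le2(\kappa r^2+\sigma^2)/m$. Together with Lemma 3.2, this shows that for a large enough absolute constant $C$,

$$280\,\mathbb E[\omega+\omega^2\mid\mathcal F_k]\le\zeta.\tag{14}$$

We claim that the potential $\Lambda=\Phi+\psi(B)$ satisfies

$$\Lambda_+-\Lambda\le20(\omega+\omega^2)-\tfrac1{14}\mathbf 1\{r^2>2\epsilon\}.\tag{15}$$

If $g=0$, then $\Lambda$ is unchanged, and $r^2>2\epsilon$ forces $\varrho=1$. So (15) holds in that case. Assume from now on that $g\neq0$.

*Every step.* Put $\gamma=\|g\|\cos\phi$ and $a=\hat s^TA\hat s$. By (4),

$$\|s\|=\frac{\gamma}{a+\gamma\sqrt a}\le(1+\nu)\min(\gamma,1).$$

Since $\gamma\le(1+\varrho)\bar r$, it follows that $\|s\|\le(1+\omega)^2\min(\bar r,1)$. Expanding $\|x+s\|^2$ gives

$$r_+^2-r^2\le\|s\|\big(\|s\|-2\gamma+2\varrho\bar r\big)\le\|s\|\big(-\gamma+2\omega(1+\omega)\bar r\big).\tag{16}$$

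By (16) and the triangle inequality, $\bar r_+-\bar r\le\|s\|\min\{1,\omega(1+\omega)\}$. The function $\Phi$ is concave in $\bar r$, with derivative at most $2/\min(\bar r,1)$. Hence

$$\Phi_+-\Phi\le2(1+\omega)^2\min\{1,\omega(1+\omega)\}\le16(\omega+\omega^2).$$

Lemma 4.1 gives

$$\psi(B_+)-\psi(B)\le2\nu+\log\cos^2\phi.$$

These two bounds prove (15) whenever $r^2\le2\epsilon$, or $\omega>1/20$, or $\cos\phi<1/2$.

*The remaining steps.* Suppose that $r^2>2\epsilon$, $\omega\le1/20$ and $\cos\phi\ge1/2$. Then $\gamma\ge0.475r$ and $\|s\|\ge0.45r/(1+r)$. The last factor in (16) is at most $-r/3$. Therefore

$$r_+\le r\Big(1-\frac{0.075}{1+r}\Big).$$

The right side exceeds $\sqrt\epsilon$, so it also bounds $\bar r_+$. Concavity gives $\Phi_+-\Phi\le-0.075<-1/14$. This completes the proof of (15).

*Summation.* We always have $\Lambda_k\ge\sqrt\epsilon+\frac12\log\epsilon$. Hence

$$\Lambda_0-\Lambda_k\le\psi(B_0)+2r_0+\tfrac12\log\epsilon^{-1}=\Gamma.$$

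Summing (15), taking expectations and applying (14) proves (6).

If $\sigma=0$, the proof of (15) also applies with $\epsilon=0$ as long as $x_k\ne0$. An iterate that reaches zero stays there. In this case $\varrho\le\|A-I\|\le\nu$, so $\omega\le2\nu$. The variables $\nu_k$ are independent and identically distributed, and Lemma 3.2 gives $20\,\mathbb E(2\nu+4\nu^2)\le1/28$ for $C$ large.

Since $\log r_k\le\Lambda_k$, the strong law of large numbers yields $\limsup_k\frac1k\log r_k\le-1/28$ almost surely. The gap equals $r_k^2/2$, which proves the last assertion. □
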